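# A Short Proof of Optimality for Label Efficient Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the main result of Helmbold and Panizza on predicting with $N$ experts, one of them perfect, when at most $L$ of the $T$ labels may be requested. For $T\ge L$ the value of this game is $T-L$ times an efficiently computable rate that does not depend on $T$. Their majority vote strategy attains this value, and no randomized learner does better. We derive all of these facts from one identity about a single trial. As a by-product, we disprove their conjecture that the value is within a factor of two of their lower bound.

## 1 INTRODUCTION

A learner that may ask only $L$ questions in $T$ trials must guess at least $T-L$ times, but what does each guess cost? Helmbold and Panizza [HP97] answered this question in the "experts" setting, assuming that one of the $N$ experts is always right. They described the value of the game by a recurrence and showed that it is proportional to $T-L$ (their Theorem 8). They gave an efficient strategy, PS, that attains it (Theorem 12). They then proved that allowing arbitrary randomized predictions does not lower the value (Theorem 13 and Corollary 14). Together these statements form their main result, and we reprove all of it here.

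Their proof works by finding the learner's best move. The request probability is optimized by differentiation, and even splits of the experts need a separate induction. Proportionality comes from a double induction that compares rational functions at two different maximizers. Randomized predictions require a second optimization, with a further chain of inequalities to determine the sign of a derivative.

We avoid these steps by letting the adversary toss a biased coin. Let $w$ be the cost per guess in the current state. The adversary makes the minority of the experts right *with probability $w$*. Then a guess costs at least $w$, and it turns out that a request leaves the expected value of $w$ unchanged. The identity expressing these two facts bounds all learners from below at once. Since PS is indifferent between the two labels, the same identity bounds PS from above.

The closest work to ours is [HP97] itself, and we know of no later proof of its main result. The strategy PS, its request probability and the recurrence for $w$ (their equation (11)) all come from that paper. So does the device of repeating the same advice until a label is requested, which their Section 3 uses for a cruder bound. Our contribution is the choice of the coin and the proof that it makes possible.

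Proving lower bounds with a random adversary is a standard method [Yao77]. Abernethy, Warmuth and Yellin [AWY08] and Filmus *et al.* [FHMM23] use random adversaries to obtain exact values of prediction games, but their learners receive feedback on every trial. Our induction for the upper bound has the familiar form of Littlestone's analysis of the Standard Optimal Algorithm [Lit88].

Later work on label efficient prediction has pursued different questions. Cesa-Bianchi, Lugosi and Stoltz [CLS05] find the order of the minimax regret when no expert need be perfect. Castro, Hellström and van Erven [CHE23] give request probabilities that preserve the halving algorithm's bound when one is perfect, but they impose no fixed budget.

Section 2 defines the game, and Section 3 states and proves the main theorem. No result from the literature is used in the proof. Section 4, which the main theorem does not need, gives explicit lower bounds and the counterexample.

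## 2 NOTATION AND MODEL

The game $\mathcal G(N,T,L)$ has $N\ge1$ experts, $T\ge0$ trials and a budget of $L\ge0$ requests. On each trial:

1. the adversary picks a binary label and a bit of advice for each expert;
2. the learner sees the advice and predicts the label;
3. the learner may request the label, provided that its budget is not used up.

Without a request the learner gets no feedback. A *mistake* is a trial on which the prediction is wrong and the label is not requested. Both players may randomize. The adversary knows the past but not the learner's coming coin flips, and it must keep at least one expert correct on all $T$ trials. The *value* of the game is the least worst-case expected number of mistakes that a learner can achieve.

The *version space* consists of the experts that agree with every label revealed so far. The *state* is $(n,t,\ell)$ when the version space has $n$ members and $t$ trials and $\ell$ requests remain. Advice that is not unanimous on the version space divides it into a majority of size $n-i$ and a minority of size $i$, where $1\le i\le n/2$. We call $i$ the *split*. On an even split, either half may be named the majority.

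A state is *interior* if $n\ge2$ and $t>\ell\ge1$. We write $x^+=\max\{x,0\}$.

## 3 ON-LINE PREDICTION WITH A FIXED BUDGET OF LABELS

### 3.1 THE VALUE AND THE STRATEGY

Figure 1 collects the three recurrences studied in [HP97]. In each, $p$ is the probability of requesting the label and $q$ is the probability of predicting with the majority.

---

**Boundary conditions**

$$v(1,t,\ell)=0;\qquad v(n,t,0)=t/2\ \text{ for } n\ge2;\qquad v(n,t,\ell)=0\ \text{ for } t\le\ell.$$

**Interior states**

$$v(n,t,\ell)=\max_{1\le i\le n/2}\ \inf_{p,q}\ \max\left\{\begin{array}{l}
p\,v(n-i,t-1,\ell-1)+(1-p)\,[\,1-q+v(n,t-1,\ell)\,],\\
p\,v(i,t-1,\ell-1)+(1-p)\,[\,q+v(n,t-1,\ell)\,]
\end{array}\right\}$$

Here $p\in[0,1]$, and $q$ obeys one of the following rules:

- $q=1$, except that $q=1/2$ on an even split ([HP97], Figure 1);
- $q=1$ always ([HP97], Corollary 7);
- $q\in[0,1]$ is free ([HP97], equation (19), where the solution is called $v_R$).

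*Figure 1: Three recurrences for the game.*

---

**Prediction Strategy PS** [HP97]. In state $(n,t,\ell)$:

- If the version space is unanimous, follow it and make no request.
- Otherwise, if $\ell=0$, predict with a fair coin.
- Otherwise, predict with the majority, using a fair coin on an even split. Request the label with certainty if $t\le\ell$, if $n\ge2^t$, or if the split $i$ is even. In the remaining cases request it with probability

$$\frac1{1+v(n-i,t-1,\ell-1)-v(i,t-1,\ell-1)}.$$

The cost per guess is the following function, in which time plays no part.

**Definition 1** *For $a,b\in[0,1/2]$ let $\rho(a,b)=a/(1+a-b)$. Set $w(1,\ell)=0$ for all $\ell\ge0$, and $w(n,0)=1/2$ for $n\ge2$. For $n\ge2$ and $\ell\ge1$ set*

$$w(n,\ell)=\max_{1\le i\le n/2}\rho\big(w(n-i,\ell-1),\,w(i,\ell-1)\big).\tag{1}$$

*A split attaining this maximum is a **best split**. Finally, let*

$$\Phi(n,t,\ell)=(t-\ell)^+\,w(n,\ell).$$

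We can now state the main theorem.

**Theorem 2** *For all $N\ge1$ and $T,L\ge0$, the following hold.*

*(a) Each recurrence in Figure 1 has the solution $v=\Phi$. In particular $v=v_R$, and $v(n,\ell+d,\ell)=d\,v(n,\ell+1,\ell)$ for all $d\ge1$.*

*(b) Against every adversary, PS makes at most $\Phi(N,T,L)$ mistakes in expectation.*

*(c) There is an adversary against which every randomized learner makes at least $\Phi(N,T,L)$ mistakes in expectation.*

*(d) After $O(N^3)$ arithmetic operations of preprocessing, the value and each request probability of PS can be computed in $O(1)$ operations.*

*Thus the value of the game and the worst-case expected number of mistakes of PS both equal $v(N,T,L)$.*

### 3.2 THE STRUCTURE OF A SINGLE TRIAL

The proof uses two lemmas. The first records some elementary properties of $w$.

**Lemma 3** *The function $w(n,\ell)$ takes values in $[0,1/2]$ and is nondecreasing in $n$. It equals $0$ when $n\le\ell+1$, and $1/2$ when $n\ge2^{\ell+1}$.*

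**Proof.** The two expressions

$$\rho(a,b)=\frac a{1+a-b}=1-\frac{1-b}{1+a-b}$$

show that $\rho$ is nondecreasing in $b$ and in $a$. Its values therefore lie between $\rho(0,0)=0$ and $\rho(1/2,1/2)=1/2$, and so do those of $w$.

The other claims are clear for $\ell=0$ or $n=1$, and we use induction on $\ell$. Replacing $n$ by $n+1$ in (1) keeps every split available and decreases no term. If $n\le\ell+1$, every term has the form $\rho(0,b)=0$. If $n\ge2^{\ell+1}$, the split $i=2^\ell$ gives $\rho(1/2,1/2)=1/2$. □

Now fix an interior state and a split $i$, and abbreviate

$$d=t-\ell,\qquad w=w(n,\ell),\qquad a=w(n-i,\ell-1),\qquad b=w(i,\ell-1).$$

With $\Phi$ in place of $v$, the two expressions inside the braces of Figure 1 become

$$\begin{aligned}
F_0(p,q)&=p\,da+(1-p)\,[\,1-q+(d-1)w\,]&&\text{(the majority is right)},\\
F_1(p,q)&=p\,db+(1-p)\,[\,q+(d-1)w\,]&&\text{(the minority is right)}.
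\end{aligned}$$

Let $p^*=1/(1+d(a-b))$. Lemma 3 gives $a\ge b$, so $p^*$ is a probability. On an even split $p^*=1$, and $F_0(p^*,q)$ and $F_1(p^*,q)$ then do not depend on $q$.

**Lemma 4** *In every interior state:*

*(i) for every split, $F_0(p^*,1)=F_1(p^*,1)\le dw$;*

*(ii) for a best split, $(1-w)F_0(p,q)+wF_1(p,q)\ge dw$ for all $p,q\in[0,1]$.*

**Proof.** Let $r=\rho(a,b)$, so that $r\le w\le1/2$. The definition of $\rho$ says exactly that $(1-r)a+rb=r$. Hence

$$(1-r)F_0+rF_1=p\,dr+(1-p)\big[\,r+(d-1)w+(1-q)(1-2r)\,\big].\tag{2}$$

For (i), take $(p,q)=(p^*,1)$. Then $F_0-F_1=p^*d(a-b)-(1-p^*)=0$. So both equal the right side of (2), which is at most $dw$ because $q=1$ and $r\le w$.

For (ii) we have $r=w$, so the right side of (2) is $dw+(1-p)(1-q)(1-2w)\ge dw$. □

### 3.3 PROOF OF THE MAIN THEOREM

**Proof of (a).** The function $\Phi$ meets the boundary conditions. Substitute it into the right side of the recurrence at an interior state, under any of the three rules for $q$. By Lemma 4(i), every split contributes at most $dw$. By Lemma 4(ii), a best split contributes at least $dw$, since the larger of two numbers is at least any weighted average of them. The right side is therefore $dw=\Phi(n,t,\ell)$. Each recurrence determines its solution uniquely by induction on $t$, so $v=\Phi$. □

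**Proof of (b).** We show by induction on $t$ that, after any history leading to state $(n,t,\ell)$, PS expects at most $\Phi(n,t,\ell)$ further mistakes. This is trivial for $t=0$. For $t\ge1$, fix the adversary's choice of advice and label.

If the version space is unanimous then it is right, because it contains a perfect expert. The total is then at most $\Phi(n,t-1,\ell)\le\Phi(n,t,\ell)$. Otherwise $n\ge2$, and the inductive hypothesis gives the following bounds.

- If $\ell=0$, the total is at most $1/2+(t-1)/2=t/2$.
- If $t\le\ell$, PS requests the label and reaches a state where $\Phi=0$. The total is $0$.
- If the state is interior and $n\ge2^t$, then $w=1/2$ by Lemma 3. PS requests the label, and the total is at most $d\max\{a,b\}\le dw$.
- In every other interior state, part (a) shows that PS requests with probability $p^*$. The total is at most $F_0(p^*,1)$ or $F_1(p^*,1)$, according to the label. Both are at most $dw$ by Lemma 4(i). □

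**Proof of (c).** The adversary plays in phases, each ending with a request or with the end of the game. At the start of a phase in state $(n,t,\ell)$ with $n\ge2$, it acts as follows.

- It takes the smallest best split $i$, or $i=1$ if $\ell=0$.
- It has the first $i$ members of the version space advise 1, and all other experts advise 0.
- It tosses a fresh coin, and sets the label to 1 with probability $w(n,\ell)$.

It uses *this same advice and this same label* throughout the phase. When $n=1$, all advice and labels are 0.

This adversary is legal. The label of every phase before the last is revealed, so all members of the version space at the start of the last phase have been right on every earlier trial. At least one of them advises the label of the last phase.

We show by induction on $t$ that this adversary, started in state $(n,t,\ell)$, forces at least $\Phi(n,t,\ell)$ expected mistakes. By averaging over the learner's coins, it suffices to consider deterministic learners. There is nothing to prove if $n=1$ or $t\le\ell$. If $n\ge2$ and $\ell=0$, the label is a fair coin that is never revealed, so the learner expects $t/2$ mistakes.

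In an interior state the advice does not depend on the label. The learner's first move is therefore a fixed pair $(p,q)\in\{0,1\}^2$.

- If $p=1$, a new phase begins. By induction the expected total is at least $(1-w)\,da+w\,db$.
- If $p=0$, the first trial costs $(1-w)(1-q)+wq$ in expectation and reveals nothing. Neither the advice nor the bias of the coin depends on $t$. The remaining trials are thus distributed exactly as if the adversary had started afresh in state $(n,t-1,\ell)$, and by induction they cost at least $(d-1)w$.

In both cases the expected total is at least $(1-w)F_0(p,q)+wF_1(p,q)$, which is at least $dw$ by Lemma 4(ii). □

**Proof of (d).** By (a), it is enough to tabulate $w(n,\ell)$ for $n\le N$. By Lemma 3, the entries with $\ell\ge N$ are zero. Each of the other $N^2$ entries takes $O(N)$ operations using (1). □

## 4 LOWER BOUNDS ON THE VALUE OF THE GAME

Since $\rho$ is monotone, any choice of splits in (1) gives a lower bound. The first bound below is that of [HP97] and uses their splits. The second splits the experts according to Pascal's rule, in the spirit of binomial weighting [CBFHW96].

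**Theorem 5** *Let $\ell,j,k\ge0$ and $m\ge1$ be integers.*

*(a) If $j\le\ell$ and $n\ge2^{\ell+1-j}+j$, then $w(n,\ell)\ge1/(j+2)$.*

*(b) If $m\ge\ell+2k$, then $w\big(\binom mk,\ell\big)\ge k/m$.*

**Proof.** For (a) we use induction on $j$. The case $j=0$ is in Lemma 3. For $j\ge1$ the triple $(n-1,\ell-1,j-1)$ satisfies the hypothesis, so the split $i=1$ gives

$$w(n,\ell)\ge\rho\Big(\frac1{j+1},0\Big)=\frac1{j+2}.$$

For (b) we use induction on $\ell$. The case $k=0$ is trivial, so let $k\ge1$. If $\ell=0$, then $\binom mk\ge2$ and the left side is $1/2\ge k/m$. If $\ell\ge1$, then $m-1\ge2k$, so we can split the $\binom mk$ experts into a majority of $\binom{m-1}k$ and a minority of $\binom{m-1}{k-1}$. This gives

$$w\Big(\binom mk,\ell\Big)\ge\rho\Big(\frac k{m-1},\frac{k-1}{m-1}\Big)=\frac km.\qquad\square$$

Theorem 10 of [HP97] states that $v(n,t,\ell)\ge(t-\ell)f$ in interior states. Here $f=1/2$ when $n\ge2^{\ell+1}$. When $\ell+2\le n<2^{\ell+1}$, their definition amounts to $f=1/(s+3)$, where $s\le\ell-1$ is the least nonnegative integer with $n>2^{\ell-s}+s$. (For $n\le\ell+1$ their $f$ is undefined and the value is zero.) Their bound thus follows from part (a) with $j=0$ or $j=s+1$.

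They conjectured that $v(n,t,\ell)\le2(t-\ell)f$ for $n,t>\ell$.

**Corollary 6** *This conjecture is false, and it remains false if $2$ is replaced by any other constant.*

**Proof.** Take $\ell=100$, $n=\binom{106}3=192920$ and any $t>100$. Then $s=83$ and $f=1/86$, while part (b) gives $w(n,\ell)\ge3/106>2/86$.

More generally, fix $k\ge1$, put $n=\binom{\ell+2k}k$ and let $\ell\to\infty$. For large $\ell$ we have $\ell+2\le n<2^{\ell+1}$ and $\ell>s>\ell-\log_2n=\ell-O(\log\ell)$. Therefore

$$\frac{v(n,t,\ell)}{(t-\ell)f}\ge\frac{k(s+3)}{\ell+2k}\longrightarrow k,$$

and $k$ is arbitrary. □

## 5 CONCLUSIONS

We have derived the exact analysis of the fixed-budget game from identity (2). The proof rests on reading the cost per guess, $w(n,\ell)$, as the probability with which an optimal adversary makes the minority right. The value is linear in $T-L$ because neither waiting nor requesting changes this probability in expectation. Randomized predictions do not help because it never exceeds $1/2$, so following the majority is always a best guess. The adversary is explicit, needs no knowledge of $T$, and keeps an expert correct even on the trials whose labels stay hidden.

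Two questions remain. We have no closed form for $w(n,\ell)$, and it would be interesting to know how close the binomial bound of Theorem 5 comes to it. We also do not know whether an equally simple coin solves the variant, raised in [HP97], in which wrong predictions are charged even when the label is requested.

## References

[AWY08] J. Abernethy, M. K. Warmuth, and J. Yellin. Optimal strategies from random walks. In *Proc. 21st Annual Conference on Learning Theory*, 2008.

[CBFHW96] N. Cesa-Bianchi, Y. Freund, D. P. Helmbold, and M. K. Warmuth. On-line prediction and conversion strategies. *Machine Learning*, 25(1):71–110, 1996.

[CHE23] R. M. Castro, F. Hellström, and T. van Erven. Adaptive selective sampling for online prediction with experts. In *Advances in Neural Information Processing Systems 36*, 2023. arXiv:2302.08397.

[CLS05] N. Cesa-Bianchi, G. Lugosi, and G. Stoltz. Minimizing regret with label efficient prediction. *IEEE Transactions on Information Theory*, 51(6):2152–2162, 2005.

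[FHMM23] Y. Filmus, S. Hanneke, I. Mehalel, and S. Moran. Optimal prediction using expert advice and randomized Littlestone dimension. In *Proc. 36th Annual Conference on Learning Theory*, PMLR 195, 2023. arXiv:2302.13849.

[HP97] D. Helmbold and S. Panizza. Some label efficient learning results. In *Proc. 10th Annual Conference on Computational Learning Theory*, pages 218–230, 1997.

[Lit88] N. Littlestone. Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. *Machine Learning*, 2(4):285–318, 1988.

[Yao77] A. C.-C. Yao. Probabilistic computations: toward a unified measure of complexity. In *Proc. 18th Annual Symposium on Foundations of Computer Science*, pages 222–227, 1977.
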